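\documentclass[journal,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cH}{\overline{\mathbb{C}}_+}
\DeclareMathOperator{\Arg}{Arg}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{\LARGE\bf Grid-Forming Storage Networks: A Waterbed Law for Small-Signal Damping under Varying Inertia}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how much oscillation damping grid-forming storage can supply when its control law is free and the system inertia is uncertain. The setting is the linearized swing model on a lossless network, with all inertias scaled by a common factor. Controllers may be of any order, provided they are stable against fixed rotors, leave at most a simple zero eigenvalue, and destabilize the grid at no inertia level. Without machine damping, we prove that the area under the arcsine of the least damping ratio, plotted against log-inertia, is at most $\pi\ell_*$. Here $\ell_*$ is the smallest logarithmic rise of a modal frequency when the inverter angles are locked. The bound is sharp if the machine--storage coupling has full row rank and the units may communicate. For small units and distinct modal frequencies, we find the best guaranteed damping to first order, both for local control under a rank condition and for passive local control. The latter result allows small machine damping and yields a formula for the least storage size.
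\end{abstract}

\section{Introduction}\label{sec:intro}

Storage connected through grid-forming inverters (GFMs) is expected to help damp the inter-area oscillations of bulk power systems. It has to do so while the synchronous inertia, and with it every modal frequency, changes with dispatch and plant retirement. A planner therefore needs to know what damping a given storage network can guarantee, and whether a shortfall calls for better control or for more storage.

Chatterjee \emph{et al.} \cite{chatterjee} analyzed such networks with identical droop gains. From a large-gain expansion they derived necessary conditions for damping to improve as the gain is lowered. They observed on a 68-bus system that the improvement eventually reverses, and they left the effect of low inertia for future study. The reversal suggests a limit on the available damping. It does not show whether that limit belongs to droop control or to the network.

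Other works give sufficient conditions for a prescribed damping ratio, using root loci of proportional models \cite{wang,jiang} or decentralized tests \cite{zhu}, or they allocate inertia and damping coefficients by convex optimization \cite{feng}. These methods do not bound what a different control law could achieve. Recent waterbed results for power systems \cite{peng,feng2} constrain a log-magnitude integrated over frequency, rather than the damping ratio of the eigenvalues. Closer to the present work are two older ideas. In structural dynamics, the efficiency of viscous dampers and piezoelectric shunts is estimated from the frequency shift between two limiting undamped systems \cite{main,hagood}. In network theory, Bode's phase-area relation fixes the integral of the phase of a scalar transfer function \cite{bode}. For one lightly damped mode, the damping ratio is about half the phase of the synchronizing coefficient, so these ideas together suggest an approximate area law.

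We prove an exact area inequality for the least damped closed-loop eigenvalue of a multi-machine system, with no assumption of weak coupling or modal separation. It is governed by the \emph{smallest} modal frequency shift $\ell_*$, whereas Bode's relation applied to a determinant sees only the sum of the shifts. To our knowledge the inequality is new. Suppose that the damping ratio $\sin\phi_0$ is required over an inertia range of ratio $\rho$, that the machines have no damping of their own, and that the controller meets the three conditions in the abstract. Theorem~\ref{thm:law} then gives the necessary condition
\[
\pi\ell_*\ge\phi_0\log\rho .
\]
With full-row-rank coupling, as in \cite{chatterjee}, and with communication between units, Theorem~\ref{thm:attain} shows that
\[
\pi\ell_*\ge\phi_0\log\rho+\tfrac4\pi\phi_0^2\big(6+\log\tfrac{\pi}{\phi_0}\big)
\]
is sufficient. For distinct modal frequencies and to first order in the storage size, Theorem~\ref{thm:local} shows that communication is unnecessary under a rank condition, and that the optimum for passive local control is the value of a linear program.

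Section~\ref{sec:prelim} collects the tools and Section~\ref{sec:model} describes the system. Section~\ref{sec:main} contains the main results and their design consequences. Section~\ref{sec:num} evaluates them on an example, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\textbf{Notations.} The imaginary unit is $\jj$, and $\Arg\in(-\pi,\pi]$ is the principal argument. The open right half-plane is $\mathbb C_+$, and $\cH$ is its closure in the Riemann sphere. The \emph{damping angle} of $\lambda\ne0$ is $|\Arg\lambda|-\pi/2$. Its sine is the signed damping ratio $-\Re\lambda/|\lambda|$. A function $f$ is \emph{real} if $f(\bar s)=\overline{f(s)}$. H\"older continuity on $[0,\infty]$ refers to the variable $1/x$ near $x=\infty$.

The first proposition is classical. It combines the Schwarz formula with the Plemelj--Privalov theorem \cite{garnett}, and its last identity is Bode's phase-area relation.

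\begin{proposition}\label{prop:bode}
Let $\psi:[0,\infty]\to\mathbb R$ be H\"older continuous and vanish at both ends. There is a unique real function $f$, analytic in $\mathbb C_+$ and continuous on $\cH$, with $f(0)=0$ and $\Im f(\jj x)=\psi(x)$ for $x>0$. It satisfies
\begin{align*}
f(w)&=\frac2\pi\int_0^\infty\frac{w^2}{w^2+x^2}\,\psi(x)\frac{dx}{x},\qquad w\in\mathbb C_+,\\
f(\infty)&=\frac2\pi\int_0^\infty\psi(x)\frac{dx}{x}.
\end{align*}
\end{proposition}

We call $z$ a \emph{lead} if it is real and analytic near $\cH$, if $z(0)\ge0$, and if for some $\eta>0$
\begin{equation}\label{eq:lead}
\Im z(\jj\omega)\ge\eta\,\omega/(1+\omega^2)\quad\text{for all }\omega>0 .
\end{equation}
Sums and positive multiples of leads are leads, and so is $z(\kappa s)$ for $\kappa>0$.

\begin{proposition}\label{prop:lead}
(a) If $z$ is a lead and $\alpha>0$, then $\alpha s^2+z(s)$ has no zero with $\Re s\ge0$, except a simple zero at $0$ when $z(0)=0$.

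(b) Property \eqref{eq:lead} persists, with a smaller $\eta$, under real analytic perturbations that are uniformly small on a fixed neighborhood of $\cH$.

(c) Let $\gamma\ge0$ be a step function with compact support in $(0,\infty)$ and $\int\gamma\,d\omega/\omega<\pi/2$. There is a rational lead $\Gamma$, with all poles at $-1$, such that $\Gamma(0)=0$, $\Gamma(\infty)=1$ and $\Im\Gamma(\jj\omega)\ge\gamma(\omega)$.
\end{proposition}

\begin{proof}
(a) By the minimum principle in the first quadrant, $\Im z>0$ when $\Re s\ge0$ and $\Im s>0$. There $\Im(\alpha s^2)\ge0$, so there is no nonreal zero. It also follows that $z'\ge0$, hence $z\ge0$, on the positive axis. Finally, $z'(0)\ge\eta$.

(b) A real perturbation has zero imaginary part at $0$ and $\infty$. Cauchy's estimates at these two points bound its imaginary part at $\jj\omega$ by a small multiple of $\omega/(1+\omega^2)$.

(c) Put $\omega=\tan(t/2)$, so that $d\omega/\omega=dt/\sin t$. By Weierstrass' theorem there is a polynomial $p$, positive on $[-1,1]$, with $p(\cos t)\sin t\ge\gamma$ and $\int_0^\pi p(\cos t)\,dt=\pi/2$. Write $p(\cos t)\sin t=\sum_lc_l\sin lt$ and take $\Gamma=\sum_lc_l\big[1-(\frac{1-s}{1+s})^l\big]$. Then $\Im\Gamma(\jj\omega)=p(\cos t)\sin t$, and $\Gamma(\infty)=1$ by Proposition~\ref{prop:bode}.
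\end{proof}

\section{System Description}\label{sec:model}

The grid has $n$ synchronous generators and $m$ GFM storage units. We use the linearized model of \cite{chatterjee}, with a general control law in place of droop. All variables are deviations from an operating point.

\subsection{Synchronous Generator Model}
The rotor angles $\delta\in\mathbb R^n$ and electrical outputs $P_g$ obey
\begin{equation}\label{eq:sg}
\alpha M\ddot\delta+\sqrt\alpha\,D\dot\delta=-P_g ,
\end{equation}
where $M\succ0$ and $D\succeq0$ are diagonal. The \emph{inertia level} $\alpha>0$ divides all natural frequencies by $\sqrt\alpha$. The factor on $D$ keeps the natural damping ratios independent of $\alpha$. The operating range is $\cI=[\alpha_0,\rho\alpha_0]$ with $\rho>1$. The case $D=0$ isolates the damping supplied by the storage.

\subsection{Inverter Model}
The internal angles $\theta\in\mathbb R^m$ and outputs $P_i$ of the GFMs obey
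\begin{equation}\label{eq:gfm}
s\,\theta=-G(s)P_i .
\end{equation}
The \emph{controller} $G$ is any proper real rational matrix, minimally realized and independent of $\alpha$. It is a dynamic droop gain; compare \cite{bui}. We call it \emph{local} if $G=\diag(G_r)$. Droop control has $G_r$ constant and positive, and a virtual synchronous machine has a first-order lag. Properness expresses the grid-forming property that the internal angle does not jump when the power does.

\subsection{Network Model}
The network is lossless and algebraic:
\begin{equation}\label{eq:net}
\begin{bmatrix}P_g\\P_i\end{bmatrix}
=K\begin{bmatrix}\delta\\\theta\end{bmatrix},\qquad
K=\begin{bmatrix}K_{gg}&K_{gi}\\K_{ig}&K_{ii}\end{bmatrix}=K^\top .
\end{equation}
The first assumption below holds throughout. The second is used only in Theorem~\ref{thm:attain}.

\begin{assumption}[Network]\label{as:net}
$K\succeq0$, $\dim\ker K\le1$, $K_{gg}\succ0$, $K_{ii}\succ0$, and $K_0:=K_{gg}-K_{gi}K_{ii}^{-1}K_{ig}\neq0$.
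\end{assumption}

\begin{assumption}[Coupling]\label{as:rank}
$\rank K_{gi}=n$.
\end{assumption}

A one-dimensional kernel allows for a grid without an infinite bus. Let $\omega_1^2\le\dots\le\omega_n^2$ be the eigenvalues of $M^{-1}K_0$, and $\Omega_1^2\le\dots\le\Omega_n^2$ those of $M^{-1}K_{gg}$. The \emph{free} frequencies $\omega_k\ge0$ are those of the grid without storage. The \emph{locked} frequencies $\Omega_k\ge\omega_k$ arise when $\theta$ is held fixed. We define
\begin{equation}\label{eq:ell}
\ell_*:=\min_{k:\,\omega_k>0}\log\frac{\Omega_k}{\omega_k}.
\end{equation}
This number does not depend on the controller.

\subsection{Closed-Loop Representation and Oscillation Modes}
Eliminating $\theta$ gives $P_g=Z(s)\delta$, where
\begin{equation}\label{eq:Z}
Z=K_{gg}-K_{gi}QK_{ig},\qquad Q=(sI+GK_{ii})^{-1}G .
\end{equation}
Let $q$ be the monic characteristic polynomial, of degree $n_q$, of \eqref{eq:gfm}--\eqref{eq:net} with $\delta=0$. The $2n+n_q$ closed-loop eigenvalues are the roots of the polynomial
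\[
\chi(s,\alpha)=q(s)\det\!\big(\alpha s^2I+M^{-1}(\sqrt\alpha\,sD+Z(s))\big).
\]
We call $G$ \emph{admissible} if (i) $q$ is Hurwitz and (ii) $\det Z$ has at most a simple zero at $s=0$. Condition (i) says that the inverters are stable against fixed rotors. The integrator in \eqref{eq:gfm} then forces $P_i=0$ in steady state, so
\begin{equation}\label{eq:ends}
Z(0)=K_0,\qquad Z(\infty)=K_{gg}.
\end{equation}
Condition (ii) is automatic if $K_0\succ0$. Otherwise it says that $u^\top Z'(0)u\ne0$ for $0\ne u\in\ker K_0$, that is, the storage has a net steady-state frequency response.

Let $\phi(\alpha)$ be the least damping angle among the nonzero closed-loop eigenvalues. We call $G$ \emph{safe} if it is admissible and $\phi(\alpha)\ge0$ for all $\alpha>0$.

\subsection{Storage Size and Passivity}\label{sec:size}
To make the sizes explicit, let the units attach to their buses through coupling susceptances collected in a diagonal matrix $Y\succ0$. At fixed per-unit reactance, $Y_{rr}$ is proportional to the rating of unit $r$. The storage bus angles are $T\delta+HP_i$, where $H\succeq0$, and $P_g=K_0\delta-T^\top P_i$. The matrices $K_0,T,H$ belong to the transmission grid. Then
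\begin{gather*}
K_{ii}=(Y^{-1}+H)^{-1},\qquad K_{ig}=-K_{ii}T,\\
K_{gg}=K_0+T^\top K_{ii}T .
\end{gather*}
For a local controller put $\Gamma_r=s/(s+Y_{rr}G_r)$ and $\Gamma=\diag(\Gamma_r)$. Thus $Y_{rr}\Gamma_r$ maps the bus angle of unit $r$ to the power it absorbs, $\Gamma_r(\infty)=1$, and
\begin{equation}\label{eq:Zsize}
Z=K_0+T^\top\big(H+(Y\Gamma)^{-1}\big)^{-1}T .
\end{equation}
We call a local controller \emph{passive} if each $\Gamma_r$ has no pole in $\cH$, $\Gamma_r(0)=0$, and $\Im\Gamma_r(\jj\omega)\ge0$ for $\omega>0$. Droop controllers and virtual synchronous machines are passive. By Proposition~\ref{prop:bode}, passivity gives probability measures $\mu_r$ with
\begin{equation}\label{eq:rep}
\Gamma_r(s)=\int\frac{s^2}{s^2+\omega^2}\,d\mu_r(\omega),\qquad s\in\mathbb C_+ .
\end{equation}

\begin{lemma}[Passivity]\label{lem:passive}
Every admissible passive controller is safe.
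\end{lemma}
\begin{proof}
For $s\in\mathbb C_+$, \eqref{eq:rep} gives $\Re(\Gamma_r/s)>0$. By \eqref{eq:Zsize}, $Z/s$ then has positive semidefinite Hermitian part. Hence $\alpha sM+\sqrt\alpha D+Z/s$ is invertible.
\end{proof}

\section{Main Results: Limits of Damping}\label{sec:main}

\subsection{Characterization of Eigenvalues at Extreme Inertia}

Define $p(s,v):=q(s)\det(M^{-1}Z(s)-v^2I)$. By Schur's determinant formula this is a polynomial in $(s,v)$. For $D=0$,
\begin{equation}\label{eq:p}
\chi(\jj xv,x^{-2})=p(\jj xv,v),\qquad x>0 .
\end{equation}

\begin{lemma}[Extreme Inertia]\label{lem:ends}
Let $D=0$ and let $G$ be admissible. Write the eigenvalues at $\alpha=x^{-2}$ as $\jj x\,v_l(x)$.

(a) As $x\to0$, $2n$ of the $v_l$ tend to $\pm\omega_1,\dots,\pm\omega_n$, and the others tend to $\infty$.

(b) As $x\to\infty$, $2n$ of the $v_l$ tend to $\pm\Omega_1,\dots,\pm\Omega_n$, and the others tend to $0$.

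(c) The function $\phi(x^{-2})$ extends to a H\"older continuous function on $[0,\infty]$ with nonpositive end values.
\end{lemma}

\begin{proof}
The polynomial \eqref{eq:p} in $v$ has degree $2n+n_q$. By \eqref{eq:ends}, it tends to $q(0)\prod_k(\omega_k^2-v^2)$ as $x\to0$. After division by $(\jj x)^{n_q}$, it tends to $v^{n_q}\prod_k(\Omega_k^2-v^2)$ as $x\to\infty$. Hurwitz's theorem gives (a) and (b).

Since $\alpha$ enters $\chi$ only through $\alpha s^2$, condition (ii) makes the multiplicity of the root $0$ independent of $\alpha$. The other roots are thus algebraic functions of $x$ without zeros or poles on $(0,\infty)$. They have one-sided Puiseux expansions at every point of $[0,\infty]$. Their arguments are therefore analytic in a fractional power of the local coordinate, which gives H\"older continuity. The end values are nonpositive because a root with $v_l\to\omega_n>0$, or $v_l\to\Omega_n$, has damping angle tending to $0$.
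\end{proof}

\subsection{The Waterbed Law}

\begin{theorem}[Waterbed Law]\label{thm:law}
Let $D=0$ and let $G$ be admissible. Suppose that $Z$ is symmetric, as it is for every local controller, or that no $\alpha>0$ has a positive real eigenvalue, as for every safe controller. Then the following integral exists in $[-\infty,\infty)$, and
\begin{equation}\label{eq:law}
\int_0^\infty\phi(\alpha)\,\frac{d\alpha}{\alpha}\le\pi\ell_* .
\end{equation}
In particular, a safe controller with $\phi\ge\phi_0$ on $\cI$ can exist only if
\begin{equation}\label{eq:nec}
\phi_0\log\rho\le\pi\ell_* .
\end{equation}
\end{theorem}

The proof builds, from the damping curve itself, a family of analytic functions without zeros on the imaginary axis. If the area were too large, one of them would have a negative number of zeros in $\mathbb C_+$.

\begin{proof}
\emph{Step 1: Reduction.} By Lemma~\ref{lem:ends}(c), the integral is $-\infty$ unless both end values of $\phi$ are zero, and then it converges absolutely. Assume the latter.

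In the symmetric case this excludes positive real eigenvalues. Indeed, if $s_0>0$ were one, $Z(s_0)$ would have a negative eigenvalue. Since $Z(\infty)\succ0$, $\det Z$ would vanish at some $s_1>s_0$. A root of $\chi$ would tend to $s_1$ as $\alpha\to0$, giving the end value $-\pi/2$. In both cases, therefore, $\min\phi>-\pi/2$.

\emph{Step 2: Test functions.} For small $\eta>0$, the function
\[
\psi(x)=\phi(x^{-2})-\eta\,x/(1+x^2)
\]
satisfies $-\pi/2<\psi(x)<\phi(x^{-2})$ on $(0,\infty)$. Take $f$ from Proposition~\ref{prop:bode} and put $W=e^f$. Then $W$ and $1/W$ are bounded, $\Arg W(\jj x)=\psi(x)$, $W(0)=1$, and $W(\infty)=e^a$, where
\[
a=\frac1\pi\int_0^\infty\phi(\alpha)\frac{d\alpha}\alpha-\eta .
\]
For $c>0$ define
\[
h_c(w)=(1+w)^{-n_q}\,p\big(cwW(w),\,cW(w)\big).
\]
This function is real, analytic in $\mathbb C_+$ and continuous on $\cH$, with
\begin{align*}
h_c(0)&=q(0)\textstyle\prod_k(\omega_k^2-c^2),\\
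h_c(\infty)&=(ce^a)^{n_q}\textstyle\prod_k(\Omega_k^2-c^2e^{2a}).
\end{align*}
The point $\jj xcW(\jj x)$ has damping angle $\psi(x)<\phi(x^{-2})$, so it is not an eigenvalue at $\alpha=x^{-2}$. By \eqref{eq:p}, $h_c(\jj x)\ne0$ for all $c,x>0$. Let $\Theta(c,x)$ be a continuous argument of $h_c(\jj x)$ on $(0,\infty)^2$.

Call $c$ \emph{regular} if it differs from all $\omega_k$ and all $e^{-a}\Omega_k$. For regular $c$, let $N(c)$ be the number of zeros of $h_c$ in $\mathbb C_+$. The argument principle and conjugate symmetry give
\begin{equation}\label{eq:argp}
\pi N(c)=\Theta(c,0^+)-\Theta(c,\infty).
\end{equation}

\emph{Step 3: Dependence on $c$.} Let $c<c'$ be regular. For fixed $x$, $h_c(\jj x)$ is a polynomial in $c$ with roots $v_l(x)/W(\jj x)$. Hence
\begin{equation}\label{eq:beta}
\Theta(c',x)-\Theta(c,x)=\sum_l\beta\Big(\frac{v_l(x)}{W(\jj x)}\Big),
\end{equation}
where $\beta(\xi)=\Arg\frac{c'-\xi}{c-\xi}$. The function $\beta$ is continuous on the sphere minus $[c,c']$. It vanishes at $\infty$ and on the rest of the real axis, and it tends to $\pi$ as $\xi$ approaches a point of $(c,c')$ from above.

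If $\Re v_l>0$, the eigenvalue $\jj xv_l$ lies in the upper half-plane and $\Arg v_l$ is its damping angle. Then $0<\Arg v_l-\psi(x)<\pi$, so $v_l/W(\jj x)$ lies above the real axis. Thus, as $x\to0$ or $x\to\infty$, a term of \eqref{eq:beta} tends to $\pi$ if $v_l/W$ tends to a point of $(c,c')$, and to $0$ otherwise. Lemma~\ref{lem:ends} and \eqref{eq:argp} yield
\begin{multline}\label{eq:jump}
N(c')-N(c)=\#\{k:c<\omega_k<c'\}\\-\#\{k:c<e^{-a}\Omega_k<c'\}.
\end{multline}

\emph{Step 4: Large $c$.} We claim that $N(c)=0$ for large $c$. Otherwise there are $c_l\to\infty$ and $w_l\in\mathbb C_+$ with $h_{c_l}(w_l)=0$. Along a subsequence, $s_l=c_lw_lW(w_l)$ converges on the sphere. If the limit is finite, then $w_l\to0$ and $W(w_l)\to1$, so the limit has nonnegative real part. In either case the limit lies in $\cH$. By condition (i), $q(s_l)\ne0$ and $Z(s_l)$ is bounded for large $l$. But $c_l^2W(w_l)^2$ is then an eigenvalue of $M^{-1}Z(s_l)$ and is unbounded, a contradiction.

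\emph{Step 5: Conclusion.} Taking $c'$ large in \eqref{eq:jump} gives, for every regular $c$,
\[
0\le N(c)=\#\{k:e^{-a}\Omega_k>c\}-\#\{k:\omega_k>c\}.
\]
Suppose $e^{-a}\Omega_k<\omega_k$ for some $k$, and choose a regular $c$ between these numbers. The first count is at most $n-k$ and the second is at least $n-k+1$, which is impossible. Hence $a\le\ell_*$. Letting $\eta\to0$ proves \eqref{eq:law}, and \eqref{eq:nec} follows because $\phi\ge0$ for a safe controller.
\end{proof}

\begin{remark}\label{rem:general}
The proof uses only the following facts. The closed loop is $\alpha M\ddot\delta=-Z(s)\delta$, where $Z$ is a real, proper, finite-dimensional, internally stable system satisfying (ii). The eigenvalues $\omega_k^2$ of $M^{-1}Z(0)$ are nonnegative and not all zero, and the eigenvalues $\Omega_k^2$ of $M^{-1}Z(\infty)$ are positive. Theorem~\ref{thm:law} therefore covers line losses, voltage control, damper windings and stabilizers whenever the larger model has these properties. The number $\ell_*$ must then be computed from that model.
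\end{remark}

\subsection{Attainability with Coordinated Control}

For $0<\phi_0<\pi/2$ let
\[
\Lambda(\phi_0,\rho):=\phi_0\log\rho+\tfrac4\pi\phi_0^2\big(6+\log\tfrac\pi{\phi_0}\big).
\]

\begin{lemma}[One Mode]\label{lem:scalar}
There is a rational lead $z$ with negative real poles, $z(0)=1$ and $\frac\pi2\log z(\infty)<\Lambda(\phi_0,\rho)$, such that every zero of $\alpha s^2+z(s)$, $\alpha\in\cI$, has damping angle greater than $\phi_0$.
\end{lemma}
\begin{proof}
The construction is given in Appendix~\ref{app:scalar}.
\end{proof}

\begin{theorem}[Attainability]\label{thm:attain}
Let $D=0$, let Assumption~\ref{as:rank} hold, and let $0<\phi_0<\pi/2$. If
\begin{equation}\label{eq:suf}
\Lambda(\phi_0,\rho)\le\pi\ell_* ,
\end{equation}
then some safe controller, in general not local, has $\phi\ge\phi_0$ on $\cI$. Consequently the supremum of the integral in \eqref{eq:law} over safe controllers equals $\pi\ell_*$.
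\end{theorem}

\begin{proof}
\emph{Modal design.} Take $z$ from Lemma~\ref{lem:scalar}, so that $z(\infty)<e^{2\ell_*}$. For $t>0$ put
\[
z_k(s)=\omega_k^2\,z(s/\omega_k)+\big(\Omega_k^2-\omega_k^2z(\infty)\big)\frac{s}{s+t},
\]
omitting the first term if $\omega_k=0$. Each $z_k$ is a lead with $z_k(0)=\omega_k^2$ and $z_k(\infty)=\Omega_k^2$.

Let $\alpha\in\cI$ and $|\Arg s|\le\pi/2+\phi_0$. If $\omega_k>0$, compactness gives $|\alpha s^2+\omega_k^2z(s/\omega_k)|\ge c(1+|s|^2)$ with $c>0$, while $|s/(s+t)|\le|s|/(t\cos\phi_0)$. If $\omega_1=0$, the nonzero zeros of $\alpha s^2+z_1$ solve $\alpha s^2+\alpha ts+\Omega_1^2=0$ and are negative for large $t$. So we can fix $t$ such that all nonzero zeros of all $\alpha s^2+z_k$, $\alpha\in\cI$, have damping angle above $\phi_0$.

\emph{Target matrix.} Let $V_0$ and $V_\infty$ be real eigenvector matrices of $M^{-1}K_0$ and $M^{-1}K_{gg}$, in the order of the eigenvalues and scaled to have equal determinants. Then $V_0^{-1}V_\infty$ is a product of shears $I+c\,e_ke_l^\top$ with $k\ne l$. Replace each $c$ by $cs/(s+1)$ and multiply on the left by $V_0$. This gives $V(s)$ with $V(0)=V_0$ and $V(\infty)=V_\infty$, and the only possible pole of $V$ and $V^{-1}$ is $-1$. Thus
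\[
Z^\star=MV\diag(z_k)V^{-1}
\]
satisfies \eqref{eq:ends} and has negative real poles.

\emph{Realization.} We use $Q$ in \eqref{eq:Z} as a Youla parameter \cite{youla}. With $E=K_{ig}(K_{gi}K_{ig})^{-1}$, define
\[
Q=\frac{K_{ii}^{-1}}{s+1}+E\Big(K_{gg}-Z^\star-\frac{K_{gg}-K_0}{s+1}\Big)E^\top .
\]
Then $Q(0)=K_{ii}^{-1}$, $Q(\infty)=0$ and $K_{gg}-K_{gi}QK_{ig}=Z^\star$. The matrix $R=(I-QK_{ii})/s$ has no pole at $0$, and $G=R^{-1}Q$ is proper. Since $sI+GK_{ii}=R^{-1}$, this controller produces the chosen $Q$.

The four closed-loop maps of the loop formed by $G$ and $K_{ii}/s$ are $sR$, $sQ$, $K_{ii}R$ and $K_{ii}Q$. Both components are minimally realized, so every root of $q$ is a pole of one of these maps and is negative. Finally, $\chi=q\prod_k(\alpha s^2+z_k)$. Hence $\phi\ge\phi_0$ on $\cI$, and $G$ is safe by Proposition~\ref{prop:lead}(a).

For the last claim, Assumption~\ref{as:rank} gives $K_{gg}\succ K_0$, so $\ell_*>0$. Let $\phi_0\to0$ and choose $\rho$ to give equality in \eqref{eq:suf}. The integral is at least $\phi_0\log\rho$, which tends to $\pi\ell_*$.
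\end{proof}

\subsection{Local Control of Small Units}

In the model of Section~\ref{sec:size}, let $Y=\epsilon\diag(y_r)$ and $D=\epsilon\bar D$, with $y_r>0$ and $\bar D$ fixed. Let $K_0u_k=\omega_k^2Mu_k$ and $u_k^\top Mu_k=1$.

\begin{assumption}[Modes]\label{as:modes}
The $\omega_k$ are distinct, and $Tu_k\ne0$ for every $k$.
\end{assumption}

Define $B\in\mathbb R^{n\times m}$ by $B_{kr}=(Tu_k)_r^2$. For $k\in\mathcal K:=\{k:\omega_k>0\}$, put
\[
b_{kr}=\frac{B_{kr}}{2\omega_k^2},\qquad\sigma_k=\frac{u_k^\top\bar Du_k}{2\omega_k},
\]
and let $J_k=\{\omega_k/\sqrt\alpha:\alpha\in\cI\}$ be the band swept by mode $k$. Its logarithmic length is $\frac12\log\rho$. Let $\nu^*$ be the largest $\nu$ for which there are functions $\gamma_r\ge0$ with
\begin{equation}\label{eq:lp}
\begin{gathered}
\int_0^\infty\gamma_r(\omega)\frac{d\omega}\omega\le\frac\pi2\quad\text{for all }r,\\
\sigma_k+\sum_rb_{kr}y_r\gamma_r\ge\nu\quad\text{a.e. on }J_k,\ k\in\mathcal K .
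\end{gathered}
\end{equation}
Averaging each $\gamma_r$ against $d\omega/\omega$ between consecutive band edges preserves \eqref{eq:lp}. This is therefore a finite linear program, with at most $m(2n-1)$ unknowns besides $\nu$.

Let $\Phi_{\rm loc}(\epsilon)$, $\Phi_{\rm pas}(\epsilon)$ and $\Phi_{\rm dr}(\epsilon)$ be the suprema of $\min_{\cI}\phi$ over safe controllers that are, respectively, local, passive, and of droop type with arbitrary individual gains. The controllers, and their orders, may depend on $\epsilon$.

\begin{theorem}[Local Control]\label{thm:local}
Under Assumption~\ref{as:modes}, the following hold as $\epsilon\to0$.

(a) If $\bar D=0$ and $\rank B=n$, then
\[
\frac{\Phi_{\rm loc}(\epsilon)}\epsilon\to\frac\pi{\log\rho}\min_{k\in\mathcal K}\sum_rb_{kr}y_r .
\]
Equivalently, $\Phi_{\rm loc}\log\rho/(\pi\ell_*)\to1$.

(b) $\Phi_{\rm pas}(\epsilon)/\epsilon\to\nu^*$.

(c) $\limsup\Phi_{\rm dr}(\epsilon)/\epsilon\le\min_{k\in\mathcal K}\big(\sigma_k+\frac12\sum_rb_{kr}y_r\big)$.
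\end{theorem}

\begin{proof}
Since $K_{gg}=K_0+T^\top YT+O(\epsilon^2)$, we have
\[
\log(\Omega_k/\omega_k)=\epsilon\textstyle\sum_rb_{kr}y_r+O(\epsilon^2),\qquad k\in\mathcal K .
\]
Theorem~\ref{thm:law} now gives the upper bound in (a). The upper bounds in (b) and (c) are proved in Appendix~\ref{app:passive}.

For the lower bounds, fix real rational functions $\Gamma_r$, independent of $\epsilon$, with all poles at $-1$, $\Gamma_r(0)=0$ and $\Gamma_r(\infty)=1$. They arise from the proper controllers $G_r=s(1-\Gamma_r)/(\epsilon y_r\Gamma_r)$. Suppose that
\[
\Psi_k:=\textstyle\sum_rB_{kr}y_r\Gamma_r\ \text{ is a lead for every }k .
\]
As $\epsilon\to0$, the fixed-rotor loop decouples into scalar loops with sensitivity functions $\Gamma_r$, so the roots of $q$ tend to $-1$. By \eqref{eq:Zsize} and Assumption~\ref{as:modes}, on a fixed neighborhood of $\cH$ the matrix $M^{-1}Z$ has real analytic eigenvalue functions
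\[
z_k=\omega_k^2+\epsilon\Psi_k+O(\epsilon^2),\qquad z_k(0)=\omega_k^2 .
\]
By Proposition~\ref{prop:lead}(b), applied to $(z_k-\omega_k^2)/\epsilon$, these are leads for small $\epsilon$. The controller is therefore admissible. It is safe by Proposition~\ref{prop:lead}(a) if $\bar D=0$, and by Lemma~\ref{lem:passive} if it is passive.

Uniformly for $\alpha\in\cI$, $\chi$ tends to $(s+1)^{n_q}\prod_k(\alpha s^2+\omega_k^2)$. The roots near $-1$ have damping angles tending to $\pi/2$. If $\omega_1=0$, two roots are near $0$; one equals $0$, so the other is real, and it is negative by safety. For $k\in\mathcal K$, first-order perturbation of the simple root $s_k=\jj\omega_k/\sqrt\alpha$ gives
\begin{equation}\label{eq:pert}
\frac{\lambda_k}{s_k}=1+\epsilon\Big(\jj\sigma_k+\sum_rb_{kr}y_r\Gamma_r(s_k)\Big)+O(\epsilon^2).
\end{equation}
Hence, uniformly on $\cI$,
\begin{equation}\label{eq:first}
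\frac{\phi(\alpha)}\epsilon\to\min_{k\in\mathcal K}\Big(\sigma_k+\sum_rb_{kr}y_r\Im\Gamma_r(s_k)\Big).
\end{equation}

For (b), take optimal step functions in \eqref{eq:lp}, multiply them by $1-\eta$, and obtain $\Gamma_r$ from Proposition~\ref{prop:lead}(c). The controller is passive, and each $\Psi_k$ is a lead because $Tu_k\ne0$. The limit in \eqref{eq:first} is at least $(1-\eta)\nu^*$, and $\eta>0$ is arbitrary.

For (a), fix $0<\gamma<\pi/\log\rho$. For $k\in\mathcal K$, Proposition~\ref{prop:lead}(c) gives a lead $\tilde\Gamma_k$ with $\Im\tilde\Gamma_k(\jj\omega)\ge\gamma$ on $J_k$. If $\omega_1=0$, take $\tilde\Gamma_1=s/(s+1)$. Let $C$ be a right inverse of $B\diag(y_r)$, write $\bar B_k=\sum_rB_{kr}y_r$, and set
\[
\Gamma_r=\frac s{s+1}+\sum_kC_{rk}\bar B_k\Big(\tilde\Gamma_k-\frac s{s+1}\Big).
\]
These functions have the required poles and end values, and $\Psi_k=\bar B_k\tilde\Gamma_k$ is a lead. The limit in \eqref{eq:first} is at least $\gamma\min_k\sum_rb_{kr}y_r$. Let $\gamma\to\pi/\log\rho$.
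\end{proof}

\subsection{Analytical Design Insights}

The first consequence concerns the droop sweep studied in \cite{chatterjee}.

\begin{corollary}[Droop Sweep]\label{cor:droop}
Let $D=0$, $\alpha=1$ and $G=m_pI$, and let $\zeta(m_p)$ be the least damping ratio of the nonzero eigenvalues. Then $\zeta\ge0$ and
\[
\int_0^\infty\arcsin\zeta(m_p)\,\frac{dm_p}{m_p}\le\frac\pi2\,\ell_* .
\]
The gains with $\zeta(m_p)\ge\sin\phi_0$, where $0<\phi_0<\pi/2$, thus have logarithmic measure at most $\pi\ell_*/(2\phi_0)$.
\end{corollary}

\begin{proof}
Here $q=\det(sI+m_pK_{ii})$ is Hurwitz. For $0\ne u\in\ker K_0$, we have $K_{ig}u\ne0$ because $K_{gg}\succ0$, so $u^\top Z'(0)u=\|K_{ii}^{-1}K_{ig}u\|^2/m_p>0$. Thus $G$ is admissible. An eigenvector $\xi=(\delta,\theta)$ satisfies $\lambda^2\delta^HM\delta+\lambda\|\theta\|^2/m_p+\xi^HK\xi=0$, so $\Re\lambda\le0$. Since $Z$ depends only on $s/m_p$, the damping angles at $(\alpha,m_p)=(\alpha,1)$ equal those at $(1,\sqrt\alpha)$. Substitute $\alpha=m_p^2$ in \eqref{eq:law}.
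\end{proof}

The analysis in \cite{chatterjee} treats the change of modal frequency with droop as negligible. Corollary~\ref{cor:droop} shows that this small change limits the damping available over the entire sweep.

\begin{corollary}[First-Order Sizing]\label{cor:size}
Under Assumption~\ref{as:modes}, the least value of $\sum_ry_r$, over $y\ge0$, for which \eqref{eq:lp} is feasible at level $\nu$ is $\frac2\pi\int_0^\infty S(\omega)\,d\omega/\omega$. Here $S(\omega)$ is the least value of $\sum_rx_r$ over $x\ge0$ such that $\sum_rb_{kr}x_r\ge\nu-\sigma_k$ whenever $\omega\in J_k$. If the bands are disjoint, the least size is
\begin{equation}\label{eq:size}
\frac{\log\rho}\pi\sum_{k\in\mathcal K}\frac{\max(\nu-\sigma_k,0)}{\max_rb_{kr}} .
\end{equation}
\end{corollary}

\begin{proof}
Put $x_r(\omega)=y_r\gamma_r(\omega)$. The first constraint in \eqref{eq:lp} becomes $y_r\ge\frac2\pi\int x_r\,d\omega/\omega$, so the minimization separates over $\omega$. If only one band contains $\omega$, it is optimal to use a site with the largest $b_{kr}$.
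\end{proof}

A passive unit must divide its area $\pi/2$ among the bands it serves, which is why \eqref{eq:size} is a sum over modes. Under the hypotheses of Theorem~\ref{thm:local}(a), dropping passivity lets every unit count in full for every mode. Under the same hypotheses, parts (a) and (c) show that droop attains at most the fraction $\log\rho/(2\pi)$ of the best first-order damping. This is below $18\%$ for $\rho=3$.

\section{Numerical Results}\label{sec:num}

Consider one machine tied to an infinite bus with synchronizing coefficient $K_0$, and one storage unit with $T=1$ and $H=0$. Then $e^{2\ell_*}=1+Y/K_0$, and the controller of Theorem~\ref{thm:attain} is local and passive.

With droop, the characteristic polynomial is proportional to
\[
\alpha Ms^3+\alpha Mm_pYs^2+(K_0+Y)s+K_0m_pY .
\]
Comparing it with $(s+a)(s^2+2\zeta\omega s+\omega^2)$ gives the familiar ceiling for a first-order damper,
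\[
1+\frac Y{K_0}=\Big(1+\frac{2\zeta\omega}a\Big)\Big(1+\frac{2\zeta a}\omega\Big)\ge(1+2\zeta)^2 .
\]
Table~\ref{tab} evaluates this inequality, \eqref{eq:nec} and \eqref{eq:suf} for a damping ratio of $5\%$. The entries are values of these formulas, rounded conservatively; no simulation is involved. For $\rho=3$, the least $Y/K_0$ over all safe controllers lies between $0.035$ and $0.058$. Droop needs more than $3.6$ times the larger figure, even at a single known inertia level.

\begin{table}[h]
\centering
\caption{Storage size $Y/K_0$ for $5\%$ damping on $\cI$}
\label{tab}
\begin{tabular}{lccc}
\hline
Inertia ratio $\rho$ & 2 & 3 & 10\\
\hline
Necessary for any safe controller & 0.022 & 0.035 & 0.076\\
Sufficient for some safe controller & 0.044 & 0.058 & 0.099\\
Necessary for droop & 0.21 & 0.21 & 0.21\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}\label{sec:concl}

In the linearized model without machine damping, two undamped eigenvalue problems bound the damping that safe grid-forming control can supply across inertia levels. An admissible local controller that exceeds \eqref{eq:nec} in the operating range must destabilize the grid at some other inertia level. The area bound is sharp for coordinated control with full-row-rank coupling. For small units with distinct modes, local control reaches \eqref{eq:nec} to first order under a rank condition, and the passive optimum is a linear program.

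The constructed controllers can be of high order, and their guarantee covers only a common scaling of the inertias. Current limits and a prescribed steady-state droop are not imposed. Adding such constraints leaves the small-signal upper bounds valid but may prevent their attainment. The exact optimum for local control at finite storage size remains open.

\appendices

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

We adapt Bode's constant-phase characteristic \cite{bode}, prescribing the phase on a ray of constant damping instead of the imaginary axis.

\emph{An analytic design.} Take $\phi_1\in(\phi_0,\pi/2)$ and put
\[
d=\frac{2\phi_1}\pi<1,\qquad L_0=\frac14\log\rho+\frac d2\Big(\frac92+\log\frac2d\Big).
\]
Let $\Sigma$ be the sector $|\Arg s|\le\pi/2+\phi_1$, together with $0$ and $\infty$. Write its other points as $s=e^{(1+d)\xi}$, with $\xi=x+\jj\tau$ and $|\tau|\le\pi/2$. Define
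\[
g(s)=\frac12\int_{L_0}^{L_0+d}\log\frac{\cosh(\xi+L)}{\cosh(\xi-L)}\,dL .
\]
This function is real and analytic inside $\Sigma$, and $g'>0$ on the positive axis. It is continuous on $\Sigma$ because the logarithmic singularities are integrable. Moreover $g(\infty)-g(0)=2dL_0+d^2$, so
\begin{equation}\label{eq:cost}
\begin{aligned}
\pi\big(g(\infty)-g(0)\big)&=\phi_1\log\rho+\tfrac4\pi\phi_1^2\big(\tfrac{11}2+\log\tfrac\pi{\phi_1}\big)\\
&<\Lambda(\phi_0,\rho)
\end{aligned}
\end{equation}
once $\phi_1$ is close enough to $\phi_0$. For $0<\tau<\pi/2$, the imaginary part of the logarithm is
\begin{equation}\label{eq:imlog}
\sum_\pm\arctan\big(\tanh(L\pm x)\tan\tau\big)\in(0,\pi).
\end{equation}
Hence $0<\Im g<\phi_1$ there.

We claim that $\alpha s^2+e^{2g}$ has no zero inside $\Sigma$ if $\rho^{-1/2}\le\alpha\le\rho^{1/2}$. There is none on the positive axis, so by symmetry consider a zero with $\tau=\pi/2-\varepsilon$, $0<\varepsilon<\pi/2$. The number $\Arg s-\Im g$ lies in $(-\pi/2,\pi)$ and is an odd multiple of $\pi/2$, so it equals $\pi/2$. Thus
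\begin{equation}\label{eq:root}
\Im g=\phi_1-(1+d)\varepsilon,\qquad\tfrac12\log\alpha=\Re g-(1+d)x .
\end{equation}

Suppose first that $|x|\le L_0-d$. For $u=L\pm x\ge d$, concavity of $\arctan$ and $\coth u<1+1/u$ give
\begin{align*}
\arctan(\tanh u\cot\varepsilon)&=\tfrac\pi2-\arctan(\coth u\tan\varepsilon)\\
&>\tfrac\pi2-\big(1+\tfrac1d\big)\varepsilon .
\end{align*}
By \eqref{eq:imlog}, $\Im g>\phi_1-(1+d)\varepsilon$, contradicting \eqref{eq:root}.

Suppose next that $x>L_0-d$, which is positive. We have $|\cosh(\xi+L)|\le e^{x+L}$ and $|\cosh(\xi-L)|\ge|x-L|$. The mean of $-\log|x-L|$ over an interval of length $d$ is at most $1+\log(2/d)$. Therefore
\[
\Re g\le\tfrac d2\big(x+L_0+\tfrac d2+1+\log\tfrac2d\big),
\]
and \eqref{eq:root} gives
\[
\tfrac12\log\alpha<-L_0+\tfrac d2\big(3+\tfrac32d+\log\tfrac2d\big)<-\tfrac14\log\rho .
\]
So $\alpha<\rho^{-1/2}$. Since $\Re g$ is odd in $x$, the remaining case $x<-(L_0-d)$ gives $\alpha>\rho^{1/2}$. The claim follows.

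\emph{Rational approximation.} By the claim and compactness, $|\alpha s^2+e^{2g}|$ has a positive lower bound for $|\Arg s|\le\pi/2+\phi_0$ and $\rho^{-1/2}\le\alpha\le\rho^{1/2}$. This property and \eqref{eq:cost} survive small uniform perturbations of $e^{2g}$ on $\Sigma$.

For $0<\eta<1$, the map $\mu(s)=(s+\eta)/(1+\eta s)$ preserves the upper half-plane and strictly decreases arguments there. It sends $\Sigma$ into its interior and tends uniformly to the identity on the sphere as $\eta\to0$. Thus $e^{2g\circ\mu}$ is analytic near $\Sigma$ and, for small $\eta$, uniformly close to $e^{2g}$. It is a lead, because $0<2\Im g<\pi$ in the upper half of the sector and $g'>0$ on the positive axis.

The complement of $\Sigma$ is connected and contains $-1$. By Runge's theorem and symmetrization, real rational functions with their only pole at $-1$ approximate $e^{2g\circ\mu}$ uniformly on a neighborhood of $\Sigma$. A close enough approximant $\tilde z$ is a lead, by Proposition~\ref{prop:lead}(b). Finally take $z(s)=\tilde z(\kappa s)/\tilde z(0)$ with $\kappa^2=\tilde z(0)\,\alpha_0\sqrt\rho$. This moves the range of $\alpha$ to $\cI$ and leaves damping angles unchanged. \qed

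\section{Upper Bounds in Theorem~\ref{thm:local}(b) and (c)}\label{app:passive}

For real $\alpha$, the expansion \eqref{eq:pert} is not uniform over passive controllers, since these can have arbitrarily sharp resonances. It is uniform for nonreal $\alpha$. We transfer the damping requirement there by a superharmonicity argument, in the spirit of \cite{boyd}.

Consider a safe passive controller with $\phi\ge\epsilon\nu>0$ on $\cI$. For $\Im\alpha\ge0$, $\alpha\ne0$, use the principal square root in $\chi$ and define
\[
A(\alpha)=\min\{|\Arg s|:\chi(s,\alpha)=0,\ s\ne0\}.
\]
If $\omega_1>0$, then $0$ is never a root. If $\omega_1=0$, the coefficient of $s$ in $\chi$ is a nonzero constant times $\sqrt\alpha\,u_1^\top Du_1+u_1^\top Z'(0)u_1$. This has positive real part, by (ii) and $Z'(0)=T^\top Y\Gamma'(0)T\succeq0$. The root $0$ thus has constant multiplicity, and $A$ is continuous.

For $\Im\alpha>0$ and $s>0$, the matrix $\alpha s^2M+\sqrt\alpha\,sD+Z(s)$ has positive definite imaginary part, because $Z(s)$ is real and symmetric. So no root is positive. The function $|\Arg s|$ is superharmonic off $[0,\infty)$, being the minimum of two harmonic functions. The roots are locally analytic in $\alpha$ outside a finite set, and that set is removable by continuity. Hence $A$ is bounded and superharmonic in the upper half-plane.

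On the boundary, $A=\pi/2+\phi$ for $\alpha>0$, and $A\ge0$ for $\alpha<0$. Let $h_{\cI}(\alpha)$ be the harmonic measure of $\cI$ in the upper half-plane. The minimum principle for bounded superharmonic functions, which allows finitely many exceptional boundary points \cite{ransford}, gives
\begin{equation}\label{eq:minor}
A(\alpha)\ge\tfrac12(\pi-\Arg\alpha)+\epsilon\nu\,h_{\cI}(\alpha).
\end{equation}

Fix $\alpha$ with $\Im\alpha>0$, and $k\in\mathcal K$. Then $s_k=\jj\omega_k/\sqrt\alpha$ lies in the open first quadrant, with $\Arg s_k=\frac12(\pi-\Arg\alpha)$. By \eqref{eq:rep}, the $\Gamma_r$ are bounded on a disk about $s_k$, uniformly over passive controllers. So \eqref{eq:pert} holds with a uniform remainder. Since $\Arg\lambda_k\ge A(\alpha)$, \eqref{eq:minor} yields
\begin{equation}\label{eq:interior}
\sigma_k+\sum_rb_{kr}y_r\Im\Gamma_r(s_k)\ge\nu\,h_{\cI}(\alpha)-O(\epsilon).
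\end{equation}

Now let $0<\nu<\limsup\Phi_{\rm pas}/\epsilon$, and take such controllers along a sequence $\epsilon\to0$. Along a subsequence, the measures in \eqref{eq:rep} converge weakly to probability measures $\mu_r^*$ on $[0,\infty]$. The corresponding limits $\Gamma_r^*$ satisfy \eqref{eq:interior} without the remainder, for every $\alpha$ in the upper half-plane.

By Fatou's theorem \cite{garnett}, $\Im\Gamma_r^*$ has, at almost every $\jj\omega$, the nontangential limit
\[
\gamma_r(\omega)=\frac\pi2\,\omega\,\frac{d\mu_r^*}{d\omega},
\]
where the derivative is the density of the absolutely continuous part. Hence $\gamma_r\ge0$ and $\int\gamma_r\,d\omega/\omega\le\pi/2$. Let $\alpha$ approach the interior of $\cI$ vertically, so that $h_{\cI}\to1$. This gives the second constraint in \eqref{eq:lp}, and so $\nu\le\nu^*$. The upper bound in (b) follows.

For droop, $\Gamma_r=s/(s+t_r)$ with $t_r>0$, so $\Im\Gamma_r\le\frac12$ in $\mathbb C_+$. Insert this in \eqref{eq:interior}, let $\epsilon\to0$, and then let $\alpha$ approach the interior of $\cI$. This proves (c). \qed

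\end{document}
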